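# Generalized Roof Duality with Many Labels: Sharp Gaps and the Degree of the Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case gap of multi-label generalized roof duality as the number $\ell$ of linearly ordered labels grows. For Lipschitz terms in a fixed number $m\ge2$ of variables, it is $\Theta(\ell^2)$ for submodular relaxations of each degree from $m$ to $2m-1$, and $\Theta(\ell\log\ell)$ for unrestricted ones. An explicit relaxation attains the latter rate, by a single minimum cut in the first-order case. For pairwise terms with values in $[0,1]$ the worst-case gap is exactly $\ell-2$. In particular, the construction of Windheuser, Ishikawa and Cremers, which is optimal in degree 2, need not attain the generalized roof dual once $\ell\ge3$. We also derive limits on the persistency obtainable from one relaxation, and a sharp smoothness condition for continuous labels.

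**Key words:** multi-label, roof duality, submodular relaxation, duality gap, persistency, MRF

## 1 Introduction

Roof duality [1] is a standard way to extract part of an optimal labeling from a non-submodular Markov random field. It doubles the variables and minimizes a symmetric submodular function that agrees with the energy on the diagonal. Kolmogorov [2] and Kahl and Strandmark [3] carried it to higher-order binary energies. Windheuser, Ishikawa and Cremers [4] carried it to linearly ordered labels. They proved that every such relaxation is persistent, and they defined the generalized roof dual as the best bound over all relaxations.

For first-order energies, [4] finds the best relaxation of degree 2 and identifies it with the MQPBO method of Kohli et al. [5]. With two labels, nothing is lost by this restriction on the degree [2, Theorem 11]. The cubic and quartic constructions of [3] also keep the degree of the energy. Later work compares MQPBO with methods based on linear programming [6,7], but these comparisons do not measure the gap of the best relaxation. This leaves three questions:

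(**DG**) Does a higher degree help, and which degree is needed?
(**GP**) How large is the gap of the best relaxation?
(**PE**) How much persistency can a better relaxation give?

The key contribution of this paper is Theorem 1, which answers (**DG**) and (**GP**) in the worst case, up to constant factors, for every fixed order. Table 1 summarizes it. The rate does not improve until the degree is doubled. At that degree a multiscale construction replaces a factor $\ell$ by $\log\ell$, and a prior built from the Cantor set shows that no relaxation removes the logarithm.

| degree $d$ of the relaxation | terms with values in $[0,1]$ | Lipschitz terms |
|---|---|---|
| $m\le d<2m$ (includes [4,5]) | $\Theta(\ell^2)$ | $\Theta(\ell^2)$ |
| $d=2m$ (unrestricted) | $\Theta(\ell)$ | $\Theta(\ell\log\ell)$ |

**Table 1.** Worst-case gap for a term in $m\ge2$ variables with $\ell$ labels. A Lipschitz term changes by at most 1 per label step.

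Already for three labels the relaxation of [4] can be improved. Theorem 2 of [4], which concerns degree 2, is unaffected. The conclusion drawn from it in [4, Section 6], that this relaxation attains the generalized roof dual, does not hold.

The gaps in Table 1 exceed the range of the terms, so they matter mainly through (**PE**). Consider denoising on a regular graph with an $L^1$ data term and a Lipschitz prior. MQPBO may exclude no label until the data weight per incident edge is of order $\ell$. Our relaxation labels every pixel once this weight is a large enough multiple of $\log\ell$. Below a small multiple of $\log\ell$, there are instances on which every relaxation leaves almost half of all labels. Our lower bounds allow relaxations that do not decompose along the terms of the energy. They use the setting of [4], with a fixed label order and a single, non-iterated relaxation.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 give its lower and upper bounds. Section 6 treats the first-order case, including a logarithmic approximation of the generalized roof dual. Section 7 concerns persistency and Section 8 continuous labels. The proofs are in the appendix.

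## 2 Notation

The label set is $\mathcal L=\{0,\dots,N\}$ with $N=\ell-1\ge1$, and $k=\lceil\log_2\ell\rceil$. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $\|\cdot\|$ for the $L^1$ norm, and $\wedge,\vee$ for the component-wise minimum and maximum. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise. A function has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ of its scalar arguments. Energies of degree 2 are called *first-order*.

## 3 The Gap of a Relaxation

**Definition 1 ([4]).** A *relaxation* of $f:\mathcal L^n\to\mathbb R$ is a function $G:\mathcal L^n\times\mathcal L^n\to\mathbb R$ that satisfies, for all arguments,

$$G(x,x)=f(x),\tag{1}$$
$$G(a,b)+G(a',b')\ge G(a\wedge a',b\vee b')+G(a\vee a',b\wedge b'),\tag{2}$$
$$G(a,b)=G(b,a).\tag{3}$$

The *generalized roof dual* is $R(f)=\max_G\min G$.

The function $g$ of [4] is $g(x,y)=G(x,Ne-y)$. Condition (2) is submodularity in the coordinates $(-a,b)$. Equivalently, all mixed second differences in these coordinates are nonpositive.

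We identify a pair $a\le b$ with the *box* $B=\{x:a\le x\le b\}$ and also write $G(B)$. Every relaxation is minimized by a box, and every minimizing box contains a minimizer of $f$ [4, Lemma 2 and Theorem 1].

Nonnegative combinations of relaxations are relaxations. The following operations also turn a relaxation into a relaxation of the correspondingly transformed energy:

- fixing $a_i=b_i$ to a constant, or identifying variables;
- substituting the same nondecreasing map of labels into $a_i$ and $b_i$;
- reflecting a variable by $(a_i,b_i)\mapsto(N-b_i,N-a_i)$.

A unary term $D$ is relaxed by $\frac12(D(a_i)+D(b_i))$. This satisfies (2) with equality, so it may be added or subtracted.

**Lemma 1.** *Let $G$ be a relaxation of $f$.*

*(i) The box spanned by $x$ and $x'$ has value at most $\frac12(f(x)+f(x'))$.*

*(ii) If $B\cap B'=\{x\}$, the smallest box containing $B$ and $B'$ has value at most $G(B)+G(B')-f(x)$.*

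*(iii) If the box spanned by $x$ and $x'$ meets $B$ exactly in $x$, then enlarging $B$ minimally to contain $x'$ raises $G$ by at most $\frac12(f(x')-f(x))$.*

**Definition 2.** The *gap* of $G$ is $\min f-\min G$. For a class $\mathcal F$ of functions, let
$$\Gamma_d(\mathcal F)=\sup_{f\in\mathcal F}\ \inf\{\text{gap of }G:\ G\text{ is a relaxation of }f\text{ of degree at most }d\}.$$
The class $\mathcal B_m$ consists of all $f:\mathcal L^m\to[0,1]$. The class $\mathrm{Lip}_m\supset\mathcal B_m$ consists of all *Lipschitz* $f:\mathcal L^m\to\mathbb R$, meaning $|f(x)-f(y)|\le\|x-y\|$.

**Theorem 1 (Worst-case gap).** *Fix $m\ge2$ and let $\ell\to\infty$. For $m\le d<2m$, both $\Gamma_d(\mathcal B_m)$ and $\Gamma_d(\mathrm{Lip}_m)$ are $\Theta(\ell^2)$. Without a degree restriction,*
$$\Gamma_{2m}(\mathcal B_m)=\Theta(\ell),\qquad\Gamma_{2m}(\mathrm{Lip}_m)=\Theta(\ell\log\ell).$$
*Moreover, $\Gamma_4(\mathcal B_2)=\ell-2$ for every $\ell\ge2$.*

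## 4 Lower Bounds

Both lower bounds estimate the value $G(0,Ne)$ of the box that excludes no label. The first holds whenever the degree falls short of $2m$.

**Theorem 2.** *Let $m\ge2$ and $f(x)=(x_1+\dots+x_m)\bmod2$. Every relaxation of $f$ of degree less than $2m$ satisfies*
$$G(0,Ne)\le1+\frac N2-\frac{N^2}{2^{2m-1}}.$$

For unrestricted relaxations we need a term that forces a separate loss at each scale. Let $C$ be the set of nonnegative integers whose ternary digits are all 0 or 2, and let $C_J=C\cap\{0,\dots,3^J-1\}$. For $1\le j\le J$, a *block of level $j$* is a set $\{t,\dots,t+3^j-1\}$ with $t\in C_J$ divisible by $3^j$.

**Lemma 2.** *Let $3^J\le\ell$. Suppose that $\varphi:\mathbb Z\to\mathbb R$ vanishes on $C_J$, is symmetric on each block about the center of that block, and equals $\eta_j\ge0$ at the center of each block of level $j$. Then every relaxation of $\varphi(x_1-x_2)$ satisfies*
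$$G(0,Ne)\le-\frac{2N}5\sum_{j=1}^J3^{-j}\eta_j.$$

The *Cantor prior* is $\varphi_C(z)=\operatorname{dist}(|z|,C)$. It is Lipschitz, yet every level contributes a constant to this sum.

**Theorem 3.** *Let $f(x)=\sum_iD_i(x_i)+\sum_{ij\in E}\varphi_C(x_i-x_j)$, with any graph and any unary terms. Every relaxation of $f$, of any degree, satisfies*
$$G(0,Ne)\le\frac{f(0)+f(Ne)}2-\frac{|E|\,N\lfloor\log_3\ell\rfloor}{30}.$$

## 5 A Multiscale Relaxation

We begin with a single scale. The construction is modeled on the rank functions of sparse paving matroids, where one concave kink leaves room for independent perturbations of many values.

**Lemma 3.** *For $h:\mathcal L^m\to[0,M]$, the function*
$$G(a,b)=\begin{cases}h(a)&\text{if }a=b,\\ M-M\left|\sum_i(b_i-a_i)\right|&\text{otherwise}\end{cases}$$
*is a relaxation of $h$. For $a\le b$ it satisfies*
$$G(a,b)\ge\tfrac12(h(a)+h(b))-M\|b-a\|.\tag{4}$$

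A Lipschitz term is a constant plus $k+1$ pieces, where the $j$-th piece has amplitude $O(2^j)$ and lives on a grid of spacing $2^j$. We apply Lemma 3 to each piece and average over the offsets of the grids, as in the shifted dissections of Arora [8].

**Theorem 4.** *Every $f\in\mathrm{Lip}_m$ has an explicit relaxation such that, for all $a\le b$,*
$$G(a,b)\ge\tfrac12(f(a)+f(b))-2m(k+1)\|b-a\|.\tag{5}$$
*For fixed $m$ it can be tabulated in time polynomial in $\ell$.*

An energy that is a sum of such terms is relaxed term by term. The result is submodular on a product of chains, so it can be minimized in polynomial time [9].

## 6 First-Order Case

Let $\gamma$ be a pairwise term with mixed differences
$$\alpha(s,t)=\gamma(s,t)+\gamma(s+1,t+1)-\gamma(s+1,t)-\gamma(s,t+1).$$
We write $G_2$ for the relaxation of [4,5]. By the proof of [4, Theorem 2], its value on a box is $\frac12\big(\gamma(a_1,b_2)+\gamma(b_1,a_2)+\sum\min(0,\alpha)\big)$, where the sum runs over the unit cells of the box. Since $\min(0,\alpha)=\frac12(\alpha-|\alpha|)$, this is

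$$G_2(a,b)=(\text{mean of }\gamma\text{ over the four corners})-\frac14\sum_{s=a_1}^{b_1-1}\sum_{t=a_2}^{b_2-1}|\alpha(s,t)|.\tag{6}$$

The loss in (6) can grow with the area of the box. The loss in (4) grows with its perimeter, and for pairwise terms this can be achieved by a graph cut.

Put $\chi_s(u,v)=[u\le s]+[v\ge s]-1$. For $h:\mathcal L^2\to[0,M]$ define
$$F(a,b)=2M+\min_{p,q\in\{0,1\}^{\mathcal L}}\Big(\sum_{s,t}h(s,t)p_sq_t-M\sum_sp_s\chi_s(a_1,b_1)-M\sum_tq_t\chi_t(b_2,a_2)\Big).$$

**Lemma 4.** *The function $G(a,b)=\frac12(F(a,b)+F(b,a))$ is a relaxation of $h$. It satisfies (4) and $\min G\ge-(\ell-2)M$. It is represented by a cut network with $O(\ell)$ nodes and $O(\ell^2)$ arcs.*

**Corollary 1.** *For $f(x)=(x_1+x_2)\bmod2$ we have $\min G_2\le-\lfloor N^2/2\rfloor$ and $R(f)\ge1-N$. Hence $G_2$ fails to attain the generalized roof dual of this energy for every $\ell\ge3$.*

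With three labels, for example, $G_2$ takes the value $-2$, whereas Lemma 4 gives the bound $-1$.

The multiscale relaxation can also be compared with the best relaxation on each individual first-order energy, with no Lipschitz assumption. To be independent of additive constants, we measure bounds from the mean $A(f)$ of $f$ over $\{0,N\}^n$.

**Theorem 5.** *(i) For $m=2$, a relaxation satisfying (5) is represented by a cut network with $O(\ell\log\ell)$ nodes and $O(\ell^2)$ arcs.*

*(ii) Every first-order energy $f$ has an explicit relaxation $G$, represented by a network of this size per pairwise term, with*
$$A(f)-R(f)\ \le\ A(f)-\min G\ \le\ \big(1+128(k+2)\big)\big(A(f)-R(f)\big).$$

The number of arcs has the same order as for $G_2$ on general terms. By Corollary 1, the corresponding ratio for $G_2$ can be $N/2$ or larger.

## 7 Persistency for Denoising Energies

Let $z\in\mathcal L^n$ be an observed image on a $\nu$-regular graph, $\nu\ge1$. Consider
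$$f(x)=\kappa\|x-z\|+\sum_{ij\in E}\gamma_{ij}(x_i,x_j),\qquad\gamma_{ij}\in\mathrm{Lip}_2,\quad\kappa\ge0.\tag{7}$$
For $\kappa>\nu$, every unit step toward $z$ lowers $f$, so $z$ is the unique minimizer. We ask how large $\kappa$ must be before a relaxation certifies this.

**Theorem 6 (Persistency).** *The following hold for every such graph and every $z$.*

*(i) If all $\gamma_{ij}(s,t)=(s+t)\bmod2$ and $\kappa<(N/2-1)\nu$, then the only minimizing box of $G_2$ is $\mathcal L^n$.*

*(ii) For arbitrary Lipschitz $\gamma_{ij}$ and $\kappa>(8k+9)\nu$, the only minimizing box of the multiscale relaxation is $\{z\}$.*

*(iii) For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, with the following property. If all $\gamma_{ij}(s,t)=\varphi_C(s-t)$ and $\kappa+\nu\le c\,\nu\log\ell$, then every minimizing box $(a,b)$ of every relaxation of $f$ satisfies*
$$\frac1n\|b-a\|\ge\Big(\frac12-\varepsilon\Big)N.$$

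Thus the data weight needed in the worst case falls from order $\nu\ell$ to order $\nu\log\ell$, and no choice of relaxation lowers that order.

## 8 Continuous Labels

Submodular minimization extends to continuous domains [10], and Definition 1 makes sense for the label set $[0,1]$. Here the logarithm of Theorem 1 becomes an obstruction to the existence of a relaxation. The question resembles the trace problem for separately convex functions [11], with (2) in place of separate convexity.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $C^{1,\omega}$ be the class of differentiable $f:\mathbb R^m\to\mathbb R$ such that $\|\nabla f(x)-\nabla f(y)\|$ is at most a constant times $\omega(\|x-y\|)$.

**Theorem 7.** *Let $m\ge2$. Every $f\in C^{1,\omega}$ has a real-valued relaxation on the label set $[0,1]$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.*

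In particular, some continuously differentiable pairwise terms have no relaxation at all.

## 9 Conclusion

With many labels, keeping the degree of the energy costs a factor of order $\ell/\log\ell$ in the worst-case gap for Lipschitz terms. Doubling the degree is necessary and sufficient to recover this factor, and the remaining logarithm is forced by (1)–(3) alone. For first-order energies a minimum cut attains the optimal rate. We do not know whether cut networks attain it for $m\ge3$.

## A Proofs of the Lower Bounds

*Proof (Lemma 1).* For (i), apply (2) to $(x,x)$ and $(x',x')$ and use (3). Statement (ii) is (2) for the two boxes. Statement (iii) combines (i) and (ii). □

*Proof (Theorem 2).* Let $c$ range over the cells $\{0,\dots,N-1\}^m$. The $m$-fold mixed difference of $f$ on each cell has absolute value $2^{m-1}$. In coordinate $i$, split the diagonal step of $(a_i,b_i)$ into two steps,
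$$(c_i,c_i)\to(c_i,c_i+1)\to(c_i+1,c_i+1).$$
This writes the mixed difference of $f$ as a sum of $2^m$ mixed differences of $G$, one for each way of choosing a step in every coordinate. For some choice, the absolute values sum over all cells to at least $N^m/2$.

Reflecting a variable exchanges its two kinds of steps, up to sign. It preserves the degree, the value $G(0,Ne)$ and the bounds $0\le f\le1$, which are all that we use below. We may therefore assume
$$\sum_c|\Theta(c,c)|\ge\frac{N^m}2,\qquad\text{where}\quad\Theta(a,c)=\sum_{\epsilon\in\{0,1\}^m}(-1)^{\|\epsilon\|}G(a,c+\epsilon).$$

Each summand of $G$ omits one of the $2m$ arguments. Those that omit some $b_i$ contribute nothing to $\Theta$, and the others omit some $a_i$. Let $c^T$ be $c$ with the coordinates in $T$ set to zero. Then
$$\sum_{T\subset\{1,\dots,m\}}(-1)^{|T|}\Theta(c^T,c)=0.$$
Hence some nonempty $T$ satisfies
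$$\sum_c|\Theta(c^T,c)|\ge N^m/2^{m+1}.\tag{8}$$

Choose $j\in T$ and $i\ne j$, and put $\Delta(a,b)=G(a,b+e_i)-G(a,b)$. By (2), $\Delta(a,b)\ge\Delta(a,b+e_j)$. Therefore
$$|\Theta(c^T,c)|\le\sum_{\epsilon:\ \epsilon_i=\epsilon_j=0}\big(\Delta(c^T,c+\epsilon)-\Delta(c^T,c+\epsilon+e_j)\big).$$
Fix $\epsilon$ and all coordinates of $c$ except $c_j$. As $c^T$ does not depend on $c_j$, the sum over $c_j$ telescopes to $\Delta(c^T,b')-\Delta(c^T,b'')$. Here $b'$ and $b''$ are $c+\epsilon$ with the $j$-th coordinate set to $0$ and $N$, respectively.

Since $c^T\le b'$, Lemma 1(iii) gives $\Delta(c^T,b')\le\frac12$. Let $y^t$ be $Ne$ with the $i$-th coordinate replaced by $t$. Applying (2) to $(c^T,b''+e_i)$ and $(0,y^{c_i})$ gives $\Delta(c^T,b'')\ge\Delta(0,y^{c_i})$. Finally, by Lemma 1(i),
$$\sum_{t=0}^{N-1}\Delta(0,y^t)=G(0,Ne)-G(0,y^0)\ge G(0,Ne)-1.$$
The left side of (8) is thus at most $(2N)^{m-2}\big(N/2+1-G(0,Ne)\big)$, and the claim follows. □

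*Proof (Lemma 2).* Put $\Lambda=-G(0,Ne)$. We construct a monotone quantity with values in $[0,\Lambda]$ and show that each level forces it to increase.

*Step 1: summing along the diagonal.* Let $\pi:\mathbb Z\to\mathcal L$ map each integer to the nearest label. For $a,b\in\mathbb Z^2$ set
$$K(a,b)=\sum_{t\in\mathbb Z}G\big(\pi(a+te),\pi(b+te)\big).$$
Only finitely many terms are nonzero, because $\varphi(0)=0$. The function $K$ satisfies (2) and (3), and $K(a+e,b+e)=K(a,b)$. Define
$$S(a,b)=K(a,b)-K(a,b+e)=K(a,b)-K(a-e,b).$$
By (2), the first expression does not decrease when $a$ decreases, and the second does not decrease when $b$ increases. So $S$ is monotone under inclusion of boxes.

By (2) and (3), $2K(a,a+e)\le K(a,a)+K(a+e,a+e)$. Hence $S(a,a)\ge0$.

If $a\le0$ and $b\ge Ne$, then $S(a,b)=\Lambda$. Indeed, the terms of $K(a,b+e)$ with $t<0$ are the terms of $K(a,b)$ with $t\le0$. The terms with $t>0$ agree, and the remaining term is $G(0,Ne)$. Consequently $0\le S\le\Lambda$ on all boxes.

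For $z\in\mathbb Z$ and $w\ge0$ put
$$H(z,w)=K\big((z,0),(z+w,w)\big),\qquad\sigma(z,w)=H(z,w)-H(z,w+1).$$
Thus $\sigma(z,w)$ is the value of $S$ on any square of side $w$ whose lower corner lies on the line $x_1-x_2=z$. If $w'\ge w+|z-z'|$, such a square lies inside a square with parameters $(z',w')$. Therefore
$$0\le\sigma(z,w)\le\sigma(z',w')\le\Lambda\qquad\text{whenever }w'\ge w+|z-z'|.\tag{9}$$

*Step 2: one scale.* Write $\Phi(z)=H(z,0)$, so that $H(z,w)=\Phi(z)-\sum_{0\le v<w}\sigma(z,v)$. The squares of side $r$ with lower corners $(z,r)$ and $(z+r,0)$ meet in the point $(z+r,r)$. By (2),
$$H(z-r,r)+H(z+r,r)\ge H(z,2r)+\Phi(z).$$
Expand each $H$. By (9), $\sigma(z,w)\le\sigma(z\pm r,3r)$ for $w<2r$. This gives
$$2\Phi(z)-\Phi(z-r)-\Phi(z+r)\le\sum_{u\in\{z-r,\,z+r\}}\ \sum_{w=0}^{r-1}\big(\sigma(u,3r)-\sigma(u,w)\big).\tag{10}$$
For $0\le z\le N$, the definition of $K$ yields
$$\Phi(z)=(N-z+1)\varphi(z)+2\sum_{0\le t<z}\varphi(t).\tag{11}$$

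Fix a level $j$ and put $r_j=(3^j-1)/2$. For $u\in C_J$, let $z$ be the center of its block of level $j$, and let $r=|u-z|\le r_j$. Both $z-r$ and $z+r$ lie in $C_J$, and $\varphi$ is symmetric between them. By (11), the left side of (10) equals
$$2(N-z+1)\eta_j+2\big(\varphi(z-r)-\varphi(z)\big)=2(N-z)\eta_j.$$
By (9), each inner sum in (10) can only grow if $r$ is replaced by $r_j$ while its argument $u$ is kept.

Now average over $u\in C_J$. The map $u\mapsto2z-u$ permutes $C_J$, and the mean of $z$ is $(3^J-1)/2\le N/2$. Let $\bar\sigma(w)$ be the mean of $\sigma(u,w)$, and let $\delta(v)=\bar\sigma(v)-\bar\sigma(v-1)$ for $v\ge1$. We obtain
$$\frac{N\eta_j}2\le\sum_{w=0}^{r_j-1}\big(\bar\sigma(3r_j)-\bar\sigma(w)\big)=\sum_{v=1}^{3r_j}\min(v,r_j)\,\delta(v).\tag{12}$$

*Step 3: all scales.* By (9), $\delta\ge0$ and $\sum_v\delta(v)\le\Lambda$. Multiply (12) by $3^{-j}$ and sum over $j$. For a given $v$, let $j_0$ be the first level with $v\le3r_{j_0}$, so that $v\le3^{j_0+1}/2$. The total coefficient of $\delta(v)$ is at most
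$$\frac12+\sum_{j>j_0}3^{-j}v\le\frac12+\frac34.$$
Hence $\frac N2\sum_j3^{-j}\eta_j\le\frac54\Lambda$. □

*Proof (Theorem 3).* The endpoints of each block lie in $C$, and $C$ is symmetric within the block. So $\varphi_C$ satisfies the hypotheses of Lemma 2 with $J=\lfloor\log_3\ell\rfloor$ and $\eta_j=(3^{j-1}+1)/2\ge3^j/6$. For a single edge without unary terms this gives $G(0,Ne)\le-NJ/15$.

If $E$ is empty, the claim is Lemma 1(i). Otherwise subtract the relaxations of the unary terms, whose total value at $(0,Ne)$ is $\frac12(f(0)+f(Ne))$. Choose a cut with $t\ge|E|/2$ edges and identify the variables on each side. Since $\varphi_C$ is even and $\varphi_C(0)=0$, the result is a relaxation of $t\,\varphi_C(x_1-x_2)$. The single-edge bound now applies. □

## B Proofs of the Upper Bounds

*Proof (Lemma 3).* Conditions (1), (3) and (4) are immediate. Write $G=M-M|\rho|-\lambda$, where
$$\rho=\sum_i(b_i-a_i),\qquad\lambda=(M-h(a))\,[a=b]\in[0,M].$$
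Consider a unit square in two of the coordinates $(-a,b)$. The values of $\rho$ at its bottom, its two middle vertices and its top are $t-1,t,t,t+1$ for some $t$. We must show that the two middle values of $G$ sum to at least the other two.

The term $-M|\rho|$ gives a surplus of $2M$ if $t=0$, and of zero otherwise. At the bottom and the top, $-\lambda$ can only add to the surplus. At the middle vertices it removes at most $2M$, and it removes nothing unless $t=0$. □

*Proof (Theorem 4).* Fix an offset $\xi\in\{0,\dots,2^k-1\}$. For $0\le j\le k$ and $s\in\mathcal L$, let $P_j(s)$ be the largest element of $\{0\}\cup(\xi+2^j\mathbb Z)$ that does not exceed $s$. Put $P_{k+1}=0$. Then $P_0$ is the identity, $P_{j+1}=P_{j+1}\circ P_j$, and $0\le P_j-P_{j+1}\le2^j$. Applying these maps component-wise, we have
$$f=f(0)+\sum_{j=0}^kh_j,\qquad h_j=f\circ P_j-f\circ P_{j+1},\qquad|h_j|\le m2^j.$$
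The function $h_j$ depends on $x$ only through the coarse labels $c_j(x_i)$, where
$$c_j(s)=\#\{t\in\xi+2^j\mathbb Z:\ 0<t\le s\}.$$

Apply Lemma 3 on the coarse labels to $h_j+m2^j$, with $M=2m2^j$. Subtract the constant again and substitute the nondecreasing map $c_j$. Summing over $j$ and adding $f(0)$ gives a relaxation $G^\xi$ of $f$ with
$$G^\xi(a,b)\ge\tfrac12(f(a)+f(b))-2m\sum_{j=0}^k2^j\|c_j(b)-c_j(a)\|\qquad(a\le b).$$
Each integer lies in $\xi+2^j\mathbb Z$ for a fraction $2^{-j}$ of the offsets. So the mean of $2^j\|c_j(b)-c_j(a)\|$ over $\xi$ is $\|b-a\|$, and the mean of the $G^\xi$ satisfies (5). It is a sum of $O(\ell\log\ell)$ explicit terms. □

## C Proofs for the First-Order Case and of the Main Theorem

*Proof (Lemma 4).* We have $\chi_s(u,u)=[s=u]$. At $a=b=x$, since $h\ge0$, we may set all auxiliary variables except $p=p_{x_1}$ and $q=q_{x_2}$ to zero. As $h(x)\le M$, the minimum of $h(x)pq-Mp-Mq$ is $h(x)-2M$. So $F(x,x)=h(x)$.

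Express the minimand in the binary variables $[a_i\le s]$, $[b_i\ge s]$, $p_s$ and $1-q_t$, using
$$\chi_t(b_2,a_2)=1-[b_2\ge t+1]-[a_2\le t-1].$$
It becomes a quadratic polynomial whose quadratic coefficients are all nonpositive. It is therefore submodular, and up to a constant it is a cut function with $O(\ell)$ nodes and $O(\ell^2)$ arcs. Arcs of infinite capacity keep the threshold variables consistent, as in [12].

Minimizing out variables preserves submodularity, so $F$ satisfies (2). The function $F(b,a)$ is the same construction with the roles of the two variables exchanged. Hence $G$ is a relaxation with a network of the stated size.

Let $a\le b$ and $w=b-a$. Counting the positive values of $\chi$ gives $F(a,b)\ge2M-M(w_1+1)-M[w_2=0]$, and symmetrically for $F(b,a)$. Thus
$$G(a,b)\ge M-\tfrac M2\big(\max(w_1,1)+\max(w_2,1)\big).$$
The right side is at least $M(1-N)$. For $a\ne b$ it is also at least $M-M\|w\|$, which gives (4). □

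*Proof (Corollary 1).* Here $|\alpha|=2$ on every cell. The corner mean of the full box is $0$ for even $N$ and $\frac12$ for odd $N$. So (6) gives $G_2(0,Ne)=-\lfloor N^2/2\rfloor$. Lemma 4 with $M=1$ gives $R(f)\ge1-N$. □

*Proof (Theorem 1).* The quadratic lower bounds follow from Theorem 2. For the quadratic upper bounds, let $f\in\mathrm{Lip}_m$ and take
$$G(a,b)=\tfrac12(f(a)+f(b))-\sum_{i<j}(b_i-a_i)(b_j-a_j).$$
Mixed second differences of $f$ are at most 2 in absolute value, so $G$ is a relaxation. Its degree is at most $m$ and its gap is at most $\binom m2N^2$.

In degree $2m$, Lemma 3 and Theorem 4 give gaps of at most $mN$ and $2m^2(k+1)N$, respectively. Lemma 4, applied to $f-\min f$, gives $\Gamma_4(\mathcal B_2)\le\ell-2$.

It suffices to prove the remaining lower bounds for $m=2$, since unused variables can be fixed. Theorem 3 with one edge settles $\mathrm{Lip}_2$. For $\mathcal B_2$ take $f(x)=[x_1=x_2]$, whose minimum is 0. By Lemma 1(i), each of the $N$ unit squares on the diagonal has value at most 0. Consecutive squares meet in a point where $f=1$. So Lemma 1(ii) gives $G(0,Ne)\le-(N-1)=-(\ell-2)$. □

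*Proof (Theorem 5).* (i) Use Lemma 4 in place of Lemma 3 in the proof of Theorem 4. The piece $h_j$ has $O(\ell/2^j)$ coarse labels per variable and depends only on $\xi\bmod2^{j+1}$. After equal copies are merged, level $j$ needs $O(\ell)$ nodes and $O(\ell^2/2^j)$ arcs. Thresholds of coarse labels are thresholds of the original labels, so the networks can be added.

(ii) Write $f=\sum_iD_i+\sum_{i<j}\gamma_{ij}$, with unary parts moved so that $\gamma_{ij}(0,\cdot)=\gamma_{ij}(\cdot,0)=0$. Put $\gamma_{ji}(t,s)=\gamma_{ij}(s,t)$. Let $o_{ij}(s)$ be the oscillation, that is, the maximum minus the minimum, of $\gamma_{ij}(s+1,t)-\gamma_{ij}(s,t)$ over $t$. Set
$$O_{ij}=\sum_{s<N}o_{ij}(s),\qquad V_{ij}=\max(O_{ij},O_{ji}).$$

We first show that every relaxation $G'$ of $f$ satisfies
$$G'(0,Ne)\le A(f)-\tfrac14\sum_{i<j}O_{ij}.\tag{13}$$
For two labels this is contained in [2, Theorem 11]. Let $W(s,t)$ be the value of $G'$ on the box with first range $\{s,\dots,t\}$ and all other ranges full. By Lemma 1(iii), for any $y,y'\in\mathcal L^{n-1}$,
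$$W(s,s+1)-W(s,s)\le\tfrac12\big(f(s+1,y)-f(s,y)\big),$$
$$W(s,s+1)-W(s+1,s+1)\le\tfrac12\big(f(s,y')-f(s+1,y')\big).$$
Choose $y$ and $y'$ to minimize the right sides, and average:
$$W(s,s+1)\le\tfrac12\big(W(s,s)+W(s+1,s+1)\big)-\tfrac14\sum_{j>1}o_{1j}(s).$$
By (2), $W(0,s+1)\le W(0,s)+W(s,s+1)-W(s,s)$. Summing over $s$ gives
$$W(0,N)\le\tfrac12\big(W(0,0)+W(N,N)\big)-\tfrac14\sum_{j>1}O_{1j}.$$
Induction on $n$, with $x_1$ fixed to $0$ and to $N$, proves (13). Averaging (13) with its version for the reversed order of the variables yields
$$\sum_{i<j}V_{ij}\le8\big(A(f)-R(f)\big).\tag{14}$$

We now construct $G$. If $V_{ij}=0$, then $\gamma_{ij}=0$. Otherwise define increasing maps $u,v:\mathcal L\to\{0,\dots,2N\}$ by $u(0)=v(0)=0$ and
$$u(s+1)-u(s)=\lfloor No_{ij}(s)/V_{ij}\rfloor+1,\qquad v(t+1)-v(t)=\lfloor No_{ji}(t)/V_{ij}\rfloor+1.$$
The normalization gives $|\gamma_{ij}(s+1,t)-\gamma_{ij}(s,t)|\le o_{ij}(s)$, and likewise in $t$. So $\tilde\gamma(u(s),v(t))=N\gamma_{ij}(s,t)/V_{ij}$ is Lipschitz. Extend it to a Lipschitz function on $\{0,\dots,2N\}^2$ by $x\mapsto\min_y(\tilde\gamma(y)+\|x-y\|)$.

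Apply (i) with $2N+1$ labels, substitute $u$ and $v$, and multiply by $V_{ij}/N$. This gives a relaxation of $\gamma_{ij}$ whose value on each box is at least
$$\tfrac12\big(\gamma_{ij}(a_i,a_j)+\gamma_{ij}(b_i,b_j)\big)-16(k+2)V_{ij}.$$
Let $G$ be the sum of these relaxations and the unary ones. Then $\min G\ge\min f-16(k+2)\sum_{i<j}V_{ij}$. The claim follows from (14) and $\min f\ge R(f)\ge\min G$. □

## D Proof of the Persistency Bounds

*Proof (Theorem 6).* (i) Consider a box with widths $w=b-a$. Moving one endpoint by one label changes the sum of the unary relaxations and the corner means in (6) by at most $(\kappa+\nu)/2$. The last term of (6) is $-w_iw_j/2$, and $N^2-w_iw_j\ge\frac N2(2N-w_i-w_j)$. Hence
$$G_2(0,Ne)-G_2(a,b)\le\Big(\frac{\kappa+\nu}2-\frac{\nu N}4\Big)\sum_i(N-w_i).$$
This is negative unless the box is full.

(ii) We have $f(x)\ge f(z)+(\kappa-\nu)\|x-z\|$. Summing (5) over the edges gives, for $a\le b$,
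$$G(a,b)\ge f(z)+\Big(\frac{\kappa-\nu}2-4(k+1)\nu\Big)\big(\|a-z\|+\|b-z\|\big).$$
The coefficient is positive by assumption.

(iii) Put $r=\lceil8/\varepsilon\rceil$ and $P=\lfloor N/r\rfloor$. The hypothesis implies $\log\ell\ge1/c$. For small $c$ we therefore have $P\ge2$ and $N\le2rP$. Fix one of the $r$ intervals $[p,p+P]$ with $p\in\{0,P,\dots,(r-1)P\}$, and let
$$U=\{i:\ b_i\le p\ \text{ or }\ a_i\ge p+P\}.$$
We show that the set $E(U)$ of edges inside $U$ is small.

For $i\in U$, let $x_i$ be the endpoint of $[p,p+P]$ nearest to the range $[a_i,b_i]$. For $i\notin U$, let $x_i=a_i$. Let $B'$ be the smallest box containing $x$ and the box $(a,b)$. It is reached by at most $N|U|$ unit enlargements. So by Lemma 1(iii),
$$G(B')\le\min G+\tfrac12(\kappa+\nu)N|U|.$$

Let $Q$ be the box with range $[p,p+P]$ for $i\in U$ and range $\{x_i\}$ otherwise. On $Q$, the energy has the form of Theorem 3, with $P+1$ labels and edge set $E(U)$. The distances from $x$ to the least and the greatest point of $Q$ sum to $P|U|$. Hence
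$$G(Q)\le f(x)+\tfrac12(\kappa+\nu)P|U|-\frac{|E(U)|\,P\lfloor\log_3(P+1)\rfloor}{30}.$$

Since $B'\cap Q=\{x\}$, Lemma 1(ii) gives $\min G\le G(B')+G(Q)-f(x)$. Combining the three inequalities,
$$|E(U)|\le\theta\nu n,\qquad\text{where}\quad\theta=\frac{60\,r(\kappa+\nu)}{\nu\lfloor\log_3(P+1)\rfloor}.$$
By regularity, $\nu|U|\le2|E(U)|+\nu(n-|U|)$. Thus $|U|\le(\frac12+\theta)n$.

A pixel that lies outside $U$ for $t$ of the $r$ intervals has $b_i-a_i\ge(t-2)P$. The mean width is therefore at least $rP(\frac12-\theta-\frac2r)$. As $c\to0$, we have $\theta\to0$ and $rP/N\to1$, uniformly over the instances that satisfy the hypothesis. Since $2/r\le\varepsilon/4$, the claim follows. □

## E Proof for Continuous Labels

*Proof (Theorem 7).* By monotonicity of $\omega$, the integral and the series $\sum_j\omega(2^{-j})$ and $\sum_j\omega(3^{-j})$ converge or diverge together.

*Sufficiency.* Let $h$ be smooth on a cube, with all derivatives of order 0 to 2 bounded by 1. Fix a smooth even function $\zeta$ supported in $[-1,1]$ with $\zeta(0)=1$. With $\rho=\sum_i(b_i-a_i)$, consider
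$$h\Big(\frac{a+b}2\Big)\zeta(\rho)-c_0\Big(\sqrt{1+\rho^2}-1\Big).\tag{15}$$
In the coordinates $(-a,b)$, the mixed second derivatives of the first term are bounded by a constant and vanish for $|\rho|\ge1$. Those of the second term equal $-c_0(1+\rho^2)^{-3/2}$. For a large constant $c_0$, (15) is therefore a relaxation of $h$, and its absolute value is $O(1+|\rho|)$.

Let $f_j$ be the convolution of $f$ with a fixed smooth even mollifier, scaled to radius $2^{-j}$. Put $h_j=f_{j+1}-f_j$, so that $f=f_0+\sum_{j\ge0}h_j$. The kernel defining $h_j$ annihilates affine functions. On a ball of radius $t$, the function $f$ is within $O(t\,\omega(t))$ of an affine function. Hence the derivatives of $h_j$ of order $i\le2$ are $O(2^{j(i-1)}\omega(2^{-j}))$.

Apply (15) in the variables $2^jx$, with amplitude $O(2^{-j}\omega(2^{-j}))$. This gives a relaxation of $h_j$ that is $O(\omega(2^{-j}))$ on $[0,1]^{2m}$. The sum of these relaxations converges. The smooth function $f_0$ is relaxed by (15) after scaling.

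*Necessity.* We may assume $m=2$. Let $\beta$ be smooth, even and supported in $(-\frac12,\frac12)$, with $\beta(0)=1$. Put $\tau_i=3^{-i}\omega(3^{-i})$ and
$$\psi(z)=\sum_{i\ge1}\sum_y\tau_i\,\beta\big(3^i(z-y)\big),$$
where $y$ runs over the centers of the intervals of length $3^{-i}$ removed in the middle-thirds construction on $[0,1]$.

The bumps have disjoint supports, and the series of their derivatives converges uniformly. Over a distance $t$, the derivative of one bump varies by $O(\omega(3^{-i})\min(1,3^it))$. This is $O(\omega(t))$, because $\omega$ is concave and nondecreasing. At most two bumps contribute to a difference of two values of $\psi'$. Hence $f(x)=\psi(x_1-x_2)$ lies in $C^{1,\omega}$.

Suppose that $G$ is a relaxation of $f$. Restrict it to $x_1=(s+\frac12)3^{-J}$ and $x_2=t\,3^{-J}$ with $0\le s,t<3^J$. The function
$$\varphi(z)=\psi\big((z+\tfrac12)3^{-J}\big)-\tau_{J+1}$$
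satisfies the hypotheses of Lemma 2 with $\ell=3^J$ and $\eta_j=\tau_{J-j+1}-\tau_{J+1}\ge\frac23\tau_{J-j+1}$. So the box $B_J$ spanned by this grid has
$$G(B_J)\le\tau_{J+1}-\frac4{45}\,(1-3^{-J})\sum_{i=1}^J\omega(3^{-i}).$$
Lemma 1 holds for any linearly ordered label set. Enlarging $B_J$ one side at a time gives $G(0,e)\le G(B_J)+4\max|\psi|$. If the series diverges, the right side tends to $-\infty$ as $J\to\infty$, a contradiction. □
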